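\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{{\bf x}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Reliable Inference of Bayesian Networks\\ by a Comparison of Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian network of small in-degree that fits a sample will, with high
confidence, fit future observations too, whatever the true distribution
is. Janzing and Herrmann obtained an explicit bound to this effect from
the theory of Vapnik and Chervonenkis (VC).

We give a direct proof of a few lines. If one network over-fits, then so
does a definite fraction of a convex body of functions, and Hoeffding's
inequality for one random member of that body shows this to be unlikely.
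The proof needs no second sample, growth function or covering net, and it
removes a logarithmic factor from the bound.

We also give short complete proofs, by known methods, of the accompanying
statements on VC dimension and structural risk minimization, with the
original constants.
\end{abstract}

\section{Bayesian networks and the danger of over-fitting}
\label{Intro}

Let $X_1,\dots,X_n$ be random variables, where $X_j$ takes values in a set
$\Omega_j$ with $m_j<\infty$ elements. For $S\subset\{1,\dots,n\}$ write
$\Omega_S:=\prod_{j\in S}\Omega_j$, and let $\bx_S\in\Omega_S$ be the
restriction of a tuple $\bx\in\Omega:=\Omega_1\times\dots\times\Omega_n$.
A realistic sample visits only a tiny part of $\Omega$. One therefore
estimates the true distribution $P$ by a hypothesis $Q$ of a restricted
form, for instance a Bayesian network (Pearl, 2000).

\begin{definition}
Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$. The class $\cP_G$
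consists of the distributions under which each variable is conditionally
independent of its non-descendants, given its parents. For
$0\le\Delta<n$, the class $\cP_\Delta$ is the union of the $\cP_G$ over
all $G$ in which no node has more than $\Delta$ parents. Admitting only
arrows $i\to j$ with $i<j$ gives the subclass
$\hat{\cP}_\Delta\subset\cP_\Delta$.
\end{definition}

Denote the set of parents of $j$ by $r_j$. The chain rule, applied in an
order in which parents precede their children, gives
\begin{equation}\label{Factor}
Q(\bx)=\prod_{j=1}^n Q(x_j\,|\,\bx_{r_j})\qquad(Q\in\cP_G),
\end{equation}
where distributions conditioned on null events may be chosen arbitrarily.

The main result of Janzing and Herrmann (2003) bounds the amount by which
members of these classes can over-fit, with no assumption on $P$.
Following their work on log-linear models (Herrmann and Janzing, 2003),
they represent $\ln Q$ by a linear functional, deduce a bound on the VC
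dimension, and insert it into a risk bound of Vapnik (1998). Most of the
work lies inside this last citation: a reduction to indicator functions,
symmetrization with a second sample, a hypergeometric tail estimate and a
combinatorial bound on the growth function. We show that all these steps,
and the VC dimension itself, can be bypassed.

Section~\ref{Criterion} fixes the risk functional and the confidence term
to be attained. The new proof consists of Lemma~\ref{Volume} in
Section~\ref{Risk} and its application, Theorem~\ref{Main}, in
Section~\ref{Graphs}. Nothing after that is needed for it. So that no part
of the original statements is lost, the rest of Section~\ref{Graphs}
proves the bounds on the VC dimension, and Section~\ref{SRM} treats
structural risk minimization over arbitrary families of distributions.

\section{The risk of a hypothetical network}
\label{Criterion}

Let $\bx^1,\dots,\bx^l$ be drawn independently from $P$, and let $H$ be
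their empirical distribution. The risk and the empirical risk of $Q$
are\footnote{The signs are those of Herrmann and Janzing (2003). All our
bounds are two-sided, so the sign convention does not affect them.}
\[
R(Q):=-\sum_{\bx}P(\bx)\ln Q(\bx),\qquad
R_{emp}(Q):=-\sum_{\bx}H(\bx)\ln Q(\bx).
\]
Throughout, $\lambda,\eta\in(0,1)$ and $L:=\ln(1/\lambda)$. We write
$\cP^\lambda$ for the set of distributions with $Q(\bx)\ge\lambda$ for all
$\bx$. For these, $0\le-\ln Q\le L$, and hence
\begin{equation}\label{Trivial}
|R(Q)-R_{emp}(Q)|\le L .
\end{equation}
The confidence term of Janzing and Herrmann is
\begin{equation}\label{Phi}
\phi_\lambda(l,h,\eta):=L\,\sqrt{\frac{hu+\ln(4/\eta)+1}{l}},
\qquad u:=\ln(2l/h)+1 .
\end{equation}
As usual, this expression is meant for $h\le 2l$.\footnote{The restriction
is tacit in the original and cannot simply be dropped. Take $n$ uniform
independent bits, the empty graph, $\lambda=3^{-n}$, $l=1$ and $h=2n$,
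which is the number $N_G$ below. For large $n$ the value
$\eta=4e(e/n)^{2n}$ is less than $1$ and gives $\phi_\lambda=0$. But the
product measure that gives each observed bit probability $2/3$ has
$R-R_{emp}=(n/2)\ln2$. Our bound (\ref{Sharp}) holds for every $l$.}
The function $1+\ln(2r)-r$ is concave and is positive at $r=1/2$ and
$r=5/2$. Thus $u>l/h$ when $h/2\le l\le5h/2$, while $u>1+\ln5$ for larger
$l$. Consequently
\begin{equation}\label{Cases}
\phi_\lambda(l,h,\eta)>L\qquad\text{or}\qquad u>2.6 .
\end{equation}
In the first case (\ref{Trivial}) already bounds the deviation by
$\phi_\lambda$.

\section{Risk estimation by a comparison of volumes}
\label{Risk}

Our only probabilistic tool is the inequality of Hoeffding (1963). Let
$Z_1,\dots,Z_l$ be independent, each with values in an interval of length
$1$, and put $Z:=\frac1l\sum_i(Z_i-{\rm E}Z_i)$. Then for real $s$ and
$t>0$
\begin{equation}\label{Hoeffding}
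{\rm E}\,e^{sZ}\le e^{s^2/(8l)},\qquad \Pr(Z>t)\le e^{-2lt^2}.
\end{equation}
(The second derivative of $s\mapsto\ln{\rm E}\,e^{sZ_i}$ is the variance of
a distribution on an interval of length $1$, hence at most $1/4$.
Integrating twice and using independence gives the first inequality.
Markov's inequality with $s=4lt$ gives the second.)

For a function $f$ on $\Omega$ put
\[
D(f):=\sum_{\bx}\bigl(P(\bx)-H(\bx)\bigr)f(\bx).
\]
For a given sample, $D$ is linear and vanishes on constants.

\begin{lemma}\label{Volume}
Let $V$ be a vector space of real functions on $\Omega$, of dimension
$d\ge1$, and let $K:=\{f\in V:\max_\bx|f(\bx)|\le1/2\}$. Given
$\varepsilon>0$, call a sample \emph{bad} if $|D(f)|>\varepsilon$ for some
$f\in K$. Then
\[
\Pr(\text{the sample is bad})\le 2\cdot4^{d}\,e^{-l\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
The set $K$ is the unit ball of a norm on $V$, so it is convex, symmetric,
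and of finite positive volume. Fix a bad sample. By symmetry, some
$f\in K$ has $D(f)>\varepsilon$, and $K_+:=\{g\in K:D(g)\ge0\}$ has at
least half the volume of $K$. The set
\[
\tfrac34f+\tfrac14K_+
\]
lies in $K$, fills at least the fraction $\frac12\,4^{-d}$ of it, and
satisfies $D>\frac34\varepsilon$ throughout.

Now draw $F$ uniformly from $K$, independently of the sample. Conditioning
on the sample gives the first inequality below. Conditioning on $F$ and
using (\ref{Hoeffding}) gives the second:
\[
\tfrac12\,4^{-d}\,\Pr(\text{the sample is bad})
\;\le\;\Pr\bigl(D(F)>\tfrac34\varepsilon\bigr)
\;\le\;e^{-9l\varepsilon^2/8}\;\le\;e^{-l\varepsilon^2}.\qedhere
\]
\end{proof}

Both halves of this argument have precedents. Shrinking a convex body
towards its best point is the device used by Blum and Kalai (1999) for
universal portfolios. Lee, Yun and Jun (2024) combine it with a
PAC-Bayesian inequality to obtain confidence sets. Bounding a norm through
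a randomly chosen linear functional appears in Liu, Power and Chen (2025)
for Euclidean and operator norms. Closest to our last display is Lemma~1
of Bahmani (2025), which does this for the moments of a general norm.

Up to constants, the statement of the lemma is also known, by two standard
routes. One constructs a net of $K$, bounds its size by a packing
argument, takes a union bound and controls the approximation error (see
Rigollet and H\"utter, 2023, Theorem~1.19, for the Euclidean ball). Here a
single inclusion of sets replaces these steps. The other expands $f$ in an
orthonormal basis of $V$ in $L^2(P)$, as in Koltchinskii (2006). It yields
better constants, but needs a concentration inequality for the supremum,
whereas we use one only for an average of independent numbers.

\section{The bounds associated with a graph or an in-degree}
\label{Graphs}

The three classes of Section~\ref{Intro} can be handled together. Say that
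a class $\cP$ \emph{factorizes with $N$ cells} if there is a non-empty
collection $\cS$ of subsets of $\{1,\dots,n\}$ with
$\sum_{S\in\cS}|\Omega_S|=N$ such that every $Q\in\cP$ has the form
\begin{equation}\label{Cells}
Q(\bx)=\prod_{S\in\cS}\psi_S(\bx_S),\qquad \psi_S:\Omega_S\to[0,\infty).
\end{equation}
The \emph{cells} are the $N$ events $\{\bx_S=\omega\}$ with $S\in\cS$ and
$\omega\in\Omega_S$. Eq.~(\ref{Factor}) gives the following.

\begin{itemize}
\item With $\cS$ consisting of the sets $r_j\cup\{j\}$, the class $\cP_G$
factorizes with
\[
N_G:=\sum_{j=1}^n\ \prod_{i\in r_j\cup\{j\}}m_i
\]
cells.

\item With $\cS$ consisting of all sets of size $\Delta+1$, the classes
$\cP_\Delta$ and $\hat{\cP}_\Delta$ factorize with
\[
N_\Delta:=\sum_{|S|=\Delta+1}\ \prod_{i\in S}m_i
=\sum_{j=1}^n\ \sum_{i_1<\dots<i_\Delta<j}m_jm_{i_1}\cdots m_{i_\Delta}
\]
cells. To see this, assign the $j$th factor of (\ref{Factor}) to some
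$S\supset r_j\cup\{j\}$, and let $\psi_S$ be the product of the factors
assigned to $S$. The second expression sorts the sets $S$ by their largest
element. It is the one that Janzing and Herrmann give for ordered graphs,
so that case needs no separate treatment.
\end{itemize}

The main theorem follows at once.

\begin{theorem}\label{Main}
Let $\cP$ factorize with $N$ cells. In particular, $(\cP,N)$ may be
$(\cP_G,N_G)$, $(\hat{\cP}_\Delta,N_\Delta)$ or $(\cP_\Delta,N_\Delta)$.
For every true distribution $P$ and every $l\ge1$, with probability at
least $1-\eta$ all $Q\in\cP\cap\cP^\lambda$ satisfy
\begin{equation}\label{Sharp}
|R(Q)-R_{emp}(Q)|\le L\,\sqrt{\frac{N\ln4+\ln(2/\eta)}{l}} .
\end{equation}
For $N\le2l$ they therefore satisfy the bound of Janzing and Herrmann,
\begin{equation}\label{Original}
|R(Q)-R_{emp}(Q)|\le\phi_\lambda(l,N,\eta).
\end{equation}
\end{theorem}

\begin{proof}
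Let $V$ be the span of the indicator functions of the cells. It has
dimension at most $N$ and contains the constants. If
$Q\in\cP\cap\cP^\lambda$, all factors in (\ref{Cells}) are positive, so
$\ln Q\in V$. Hence $f:=-L^{-1}\ln Q-\frac12$ belongs to $K$, and
$R(Q)-R_{emp}(Q)=L\,D(f)$. Lemma~\ref{Volume} with
$l\varepsilon^2=N\ln4+\ln(2/\eta)$ gives (\ref{Sharp}).

In the first case of (\ref{Cases}), the bound (\ref{Original}) follows
from (\ref{Trivial}). In the second it follows from (\ref{Sharp}), because
$u>\ln4$.
\end{proof}

In the original proof, $N$ enters as a bound on the VC dimension (Janzing
and Herrmann, 2003, Theorems 6--8). These bounds are of independent
interest, and one argument gives all three.

\begin{definition}
A family of sets \emph{shatters} $T$ if every subset of $T$ is the
intersection of $T$ with a member of the family. The \emph{VC dimension}
of a class $\cP$ is the largest size of a set shattered by the level sets
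$\{\bx:Q(\bx)\ge\mu\}$, where $Q\in\cP$ and $\mu\in\mathbb R$.
\end{definition}

\begin{theorem}\label{VC}
A class that factorizes with $N$ cells has VC dimension at most $N$.
\end{theorem}

\begin{proof}
Let $T\subset\Omega$ have more than $N$ points. Some non-zero signed
measure $a$ on $T$ vanishes on every cell, since this imposes only $N$
homogeneous linear equations. Its total mass is zero, as the cells of one
$S$ partition $\Omega$. After scaling, its positive and negative parts
$a_+,a_-$ are thus probability measures that have disjoint supports and
agree on every cell. With $0^0:=1$, eq.~(\ref{Cells}) shows that the
geometric mean
\[
\prod_{\bx\in T}Q(\bx)^{a_\pm(\bx)}
=\prod_{S\in\cS}\ \prod_{\omega\in\Omega_S}
\psi_S(\omega)^{a_\pm\{\bx_S=\omega\}}
\]
is the same for both signs. So $Q$ cannot be at least $\mu$ on the whole
support of $a_+$ and less than $\mu$ on the whole support of $a_-$.
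Hence $T$ is not shattered.
\end{proof}

This is the classical linear-dependence argument for half-spaces (Dudley,
1978), written multiplicatively. In this form it also covers distributions
with zeros, for which the vector of logarithms in the original proof is
undefined. Nakamura, Schmitt, Schmitt and Simon (2005) give related
dimension bounds for classifiers built from Bayesian networks.

\section{Structural risk minimization over arbitrary families}
\label{SRM}

Structural risk minimization (Vapnik, 1998) lets the data choose the class
and the cut-off $\lambda$, by dividing the error probability $\eta$ among
the candidates. For networks, Theorem~\ref{Main} is all that this
requires. Janzing and Herrmann (2003, Corollary~1 and Theorem~9) also
allow arbitrary classes, of which only the VC dimension is known. Such a
class need not factorize, and the volume argument does not apply to it.

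We cover this case by known methods and claim no novelty for them. The
following proof condenses the approach of Catoni (2004), who uses an
auxiliary sample larger than the observed one. This lets
(\ref{Hoeffding}) deliver the constants of (\ref{Phi}) without a
hypergeometric estimate. The counting step is the lemma of Sauer (1972),
Shelah, and Vapnik and Chervonenkis, in the form due to Pajor (1985).

\begin{lemma}\label{General}
Let $\cP$ be any non-empty class of distributions of VC dimension at most
$h$, where $1\le h\le2l$. With probability at least $1-\eta$, all
$Q\in\cP\cap\cP^\lambda$ satisfy
$|R(Q)-R_{emp}(Q)|\le\phi_\lambda(l,h,\eta)$.
\end{lemma}

\begin{proof}
By (\ref{Trivial}) and (\ref{Cases}) we may assume $u>2.6$. Let $C$ run
over the level sets of $\cP$, and put $M:=\max_C|H(C)-P(C)|$ and
$\varepsilon:=\phi_\lambda(l,h,\eta)/L$. For $Q\in\cP\cap\cP^\lambda$,
\[
|R(Q)-R_{emp}(Q)|
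=\Bigl|\int_0^L(H-P)\{Q\ge e^{-t}\}\,dt\Bigr|\le LM,
\]
so it suffices to show that $\Pr(M>\varepsilon)\le\eta$.

\emph{Counting.} A finite family of sets shatters at least as many sets as
it has members. Indeed, a family with one member shatters $\emptyset$. A
larger family splits into two non-empty parts according to whether a
suitable point $y$ belongs to the set. Neither part shatters a set
containing $y$, and if both shatter $T$, the whole family shatters $T$ and
$T\cup\{y\}$. The claim follows by induction. Therefore the number of
distinct traces of the sets $C$ on any set of at most $10l$ points is at
most
\[
\sum_{i\le h}\binom{10l}{i}
\le\Bigl(\frac{10l}{h}\Bigr)^{h}\Bigl(1+\frac{h}{10l}\Bigr)^{10l}
\le\Bigl(\frac{10el}{h}\Bigr)^{h}=(5e^u)^h .
\]

\emph{Averaging.} Fill an array of $l$ rows and $10$ columns with
independent draws from $P$, and let $A$ be its empirical distribution.
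Generate the sample by choosing one entry from each row, uniformly and
independently. Given the sample, the other $9l$ entries still have
distribution $P$, so $H(C)-A(C)$ has conditional mean $0.9\,(H(C)-P(C))$.
For $s>0$ we obtain
\[
{\rm E}\,e^{0.9\,sM}\le{\rm E}\max_Ce^{s|H(C)-A(C)|}
\le2\,(5e^u)^h\,e^{s^2/(8l)} .
\]
The first step is Jensen's inequality. For the second, condition on the
array. Then $H(C)$ is an average of $l$ independent indicators, has mean
$A(C)$, and depends on $C$ only through its trace on the array. Bound the
maximum by the sum over all traces and both signs, and apply
(\ref{Hoeffding}) to each term.

Finally, use Markov's inequality with $s=3.6\,l\varepsilon$. Since
$l\varepsilon^2\ge hu+\ln(2/\eta)$ and $0.62\,u>1.612>\ln5$,
\[
\Pr(M>\varepsilon)\le2\,(5e^u)^h\,e^{-1.62\,l\varepsilon^2}
\le\eta\,\bigl(5e^{-0.62\,u}\bigr)^h\le\eta .\qedhere
\]
\end{proof}

\begin{theorem}\label{Structural}
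Fix finitely or countably many classes $\cP_k$ of VC dimension at most
$h_k\ge1$, cut-offs $\lambda_m\in(0,1)$, and weights $q_{k,m}\ge0$ with sum
$1$. With probability at least $1-\eta$,
\[
|R(Q)-R_{emp}(Q)|\le\phi_{\lambda_m}(l,h_k,q_{k,m}\eta)
\]
holds simultaneously for all $k,m$ with $q_{k,m}>0$ and $h_k\le2l$, and
all $Q\in\cP_k\cap\cP^{\lambda_m}$. If each $\cP_k$ factorizes with $N_k$
cells, the same holds, with no restriction on $l$, for the right-hand side
\[
\ln(1/\lambda_m)\,\sqrt{\frac{N_k\ln4+\ln\bigl(2/(q_{k,m}\eta)\bigr)}{l}} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{General}, or Theorem~\ref{Main} for the second statement,
to each pair $(k,m)$ with error probability $q_{k,m}\eta$. These
probabilities sum to at most $\eta$.
\end{proof}

As an illustration, take $n$ binary variables and one cut-off $\lambda$,
and give equal weight to all graphs of in-degree at most $\Delta$. There
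are at most $n^{n\Delta}$ of them, and each has $N_G\le n2^{\Delta+1}$.
However the network is selected, with probability at least $1-\eta$ its
risk is within
\[
L\,\sqrt{\frac{n2^{\Delta+1}\ln4+n\Delta\ln n+\ln(2/\eta)}{l}}
\]
of its empirical risk.

\section{Conclusions}

The reliability of simple Bayesian networks rests on two elementary facts.
Their rescaled log-probabilities lie in a symmetric convex body of low
dimension, and a linear functional that is large at one point of such a
body is nearly as large on a definite fraction of it. Together with
Hoeffding's inequality, these facts give the theorem of Janzing and
Herrmann in two-sided form, for every sample size, and with $\ln4$ in
place of $\ln(2l/N)+1$. VC theory enters only when the networks are
replaced by arbitrary families of distributions. We have not addressed the
computational cost of finding the best network.

\section*{References}
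\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Bahmani, S. (2025) Variational tail bounds for norms of random
vectors and matrices. arXiv:2503.17300.
\item Blum, A. and Kalai, A. (1999) Universal portfolios with and without
transaction costs. \emph{Machine Learning}, 35, 193--205.
\item Catoni, O. (2004) Improved Vapnik Cervonenkis bounds.
arXiv:math/0410280.
\item Dudley, R. M. (1978) Central limit theorems for empirical measures.
\emph{Ann. Probab.}, 6, 899--929.
\item Herrmann, D. J. L. and Janzing, D. (2003) Selection criterion for
log-linear models using statistical learning theory. arXiv:math/0302079.
\item Hoeffding, W. (1963) Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.}, 58, 13--30.
\item Janzing, D. and Herrmann, D. J. L. (2003) Reliable and efficient
inference of Bayesian networks from sparse data by statistical learning
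theory. arXiv:cs/0309015.
\item Koltchinskii, V. (2006) Local Rademacher complexities and oracle
inequalities in risk minimization. \emph{Ann. Statist.}, 34, 2593--2656.
\item Lee, J., Yun, S.-Y. and Jun, K.-S. (2024) A unified confidence
sequence for generalized linear models, with applications to bandits.
arXiv:2407.13977.
\item Liu, Z., Power, S. and Chen, Y. (2025) A new proof of sub-Gaussian
norm concentration inequality. arXiv:2503.14347.
\item Nakamura, A., Schmitt, M., Schmitt, N. and Simon, H. U. (2005) Inner
product spaces for Bayesian networks. \emph{J. Mach. Learn. Res.}, 6,
1383--1403.
\item Pajor, A. (1985) \emph{Sous-espaces $\ell_1^n$ des espaces de
Banach}. Paris: Hermann.
\item Pearl, J. (2000) \emph{Causality}. Cambridge University Press.
\item Rigollet, P. and H\"utter, J.-C. (2023) High-dimensional statistics.
arXiv:2310.19244.
\item Sauer, N. (1972) On the density of families of sets.
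\emph{J. Combin. Theory Ser. A}, 13, 145--147.
\item Vapnik, V. (1998) \emph{Statistical Learning Theory}. New York:
Wiley.
\end{list}

\end{document}
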